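# Instance-Optimal Goodness-of-Fit Tests for Inhomogeneous Random Graphs: Rates and Conditional Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m\ge2$ independent inhomogeneous random graphs on $n$ vertices with edge-probability matrix $P$, we test $P=Q$ against $\|P-Q\|\ge\varepsilon$, and ask how small $\varepsilon$ can be for each individual reference $Q$. For every 2-concave unitarily invariant norm, including all Schatten norms from the nuclear to the Frobenius norm, we determine this radius up to absolute constants for all $n$, $m\ge 2$ and $Q$. The answer is governed by a greedy peeling of the vertices of $Q$. For the operator norm we give a polynomial-time test whose radius is within a factor $n^{1/8+o(1)}$ of the optimum at every $Q$. Assuming the planted dense subgraph conjecture, and for polynomially bounded $m$, the exponent $1/8$ cannot be improved in polynomial time. Under the same assumptions we classify the unitarily invariant norms that admit a polynomial-time test within a factor $n^{o(1)}$ of the optimum at every $Q$. Among Schatten norms of fixed index the boundary is the Frobenius norm, and among Ky Fan $k$-norms it is $k=n^{1/2}$.

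## 1. Introduction

A sample of networks is usually compared with one specific reference model, which may be sparse, have hubs, or be nearly deterministic on most pairs of vertices. Worst-case rates say little about such a comparison. Dan and Bhattacharya [8] showed that the worst-case sample complexity of goodness-of-fit testing for inhomogeneous Erdős–Rényi (IER) graphs is $n/\varepsilon^2$, in both the Frobenius and the operator norm. One quadratic statistic, adapted from two-sample testing [10], attains both rates. Their Remark 2.1 points out that the rate improves for particular references, which raises the question of the optimal dependence on the reference.

For entrywise distances this question is well developed. Valiant and Valiant [16] studied instance-optimal identity testing of discrete distributions. The work closest to ours is that of Chhor and Carpentier [6], who found the local rates for binomial vectors, and hence for IER graphs, in entrywise $\ell_p$ norms with $1\le p\le2$. Worst-case two-sample rates are now known in all finite entrywise $\ell_p$ norms [4, 7]. Near instance-optimal bounds in trace norm are known for the different problem of quantum state certification [5, 13].

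Entrywise norms ignore how the pairs are arranged in a graph. In this paper we study norms of the singular values, for which the arrangement matters. We find the optimal rate at every reference for a large class of these norms. We also show that the agreement between the Frobenius and operator norms in [8] breaks down locally: under a standard hardness conjecture, only the first admits an efficient instance-optimal test.

### 1.1. Problem Statement and Summary of Results

Let $\mathcal P_n$ be the set of symmetric matrices in $[0,1]^{n\times n}$ with zero diagonal. In the model $\mathrm{IER}(P)$, the edge indicators $a_e(G)$ of the pairs $e=\{i,j\}$ are independent $\mathrm{Ber}(p_e)$ variables. We know $Q\in\mathcal P_n$ and observe independent $G_1,\dots,G_m\sim\mathrm{IER}(P)$. Throughout, $n,m\ge2$. The risk of a test $\phi$ is
$$\mathcal R_m(Q,\phi,\varepsilon)=\mathbb P_Q(\phi=1)+\sup_{P\in\mathcal P_n:\ \|P-Q\|\ge\varepsilon}\mathbb P_P(\phi=0),$$
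where an empty supremum is zero.

The norm is always *unitarily invariant*, that is, a symmetric norm of the singular values $s_1\ge\dots\ge s_n$. We write $\|z\|=\|\mathrm{diag}(z)\|$ for vectors and normalize $\|(1,0,\dots,0)\|=1$. The main examples are the following.

- *Schatten $p$-norms*: $(\sum_i s_i^p)^{1/p}$. The indices $p=1,2,\infty$ give the nuclear, Frobenius and operator norms.
- *Ky Fan $k$-norms*: $s_1+\dots+s_k$.
- *2-concave norms*: those for which $\Phi(y)=\|(\sqrt{y_1},\dots,\sqrt{y_n})\|^2$ is concave on $\mathbb R_+^n$. These include the Schatten norms with $1\le p\le2$.

**Definition 1.1.** The *radius* of $\phi$ is $\varepsilon_m(\phi,Q)=\inf\{\varepsilon>0:\mathcal R_m(Q,\phi,\varepsilon)\le1/3\}$. The *local minimax radius* is $\varepsilon_m^*(Q)=\inf_\phi\varepsilon_m(\phi,Q)$. An *efficient test* is a randomized polynomial-time algorithm with input $(Q,G_1,\dots,G_m)$. It is *$\kappa$-optimal* at $(n,m)$ if $\varepsilon_m(\phi,Q)\le\kappa\,\varepsilon_m^*(Q)$ for every $Q\in\mathcal P_n$.

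Our results are as follows.

- For every 2-concave norm and every $Q$, we determine $\varepsilon_m^*(Q)$ up to absolute constants (Theorem 2.1). For Schatten norms with $p\le2$ the rate has a closed form, and an efficient test attains it (Corollary 2.2).
- In the operator norm an efficient test is $n^{1/8+o(1)}$-optimal. Under the planted dense subgraph conjecture, this exponent is best possible for polynomially bounded $m$ (Theorem 3.1).
- To every norm we attach a number $\omega\ge1$, and give one efficient test that is $O(\omega\log^3n)$-optimal in all norms. Under the same conjecture and restriction on $m$, an efficient $n^{o(1)}$-optimal test exists if and only if $\omega=n^{o(1)}$ (Theorem 3.2).

### 1.2. Organization

Section 2 gives the local minimax radii, and Section 3 treats efficient tests in general norms. Section 4 states what remains open. All proofs are in the appendices.

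## 2. Local Minimax Radii

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Put $\ell=\log(2n)$ and
$$\lambda_e=m\min\{q_e,1-q_e\},\qquad \Theta=((\theta_{ij}))=m(P-Q).$$
Our tests use weighted versions of the statistic in [8]. With $h=\lfloor m/2\rfloor$, let
$$L_e=\frac mh\sum_{s\le h}(a_e(G_s)-q_e),\qquad R_e=\frac mh\sum_{h<s\le2h}(a_e(G_s)-q_e),\qquad T(w)=\sum_e w_eL_eR_e .$$

Two features of $Q$ determine the rate. The first is the *peeling sequence*. Repeatedly delete a vertex whose row of $\lambda=((\lambda_{ij}))$, restricted to the remaining vertices, has the largest Euclidean norm. Label the vertices in order of deletion and set $\rho_i^2=\sum_{j>i}\lambda_{ij}^2$. Then $\rho_1\ge\dots\ge\rho_n=0$, and
$$\sum_{j\ge i}\lambda_{vj}^2\le\rho_i^2\qquad\text{for all }v\ge i. \tag{2.1}$$

The second feature is a soft vertex cover number:
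$$\tau=\min_{J\subseteq[n]}\Big\{\sqrt{|J|}+\sum_{e\cap J=\emptyset}\lambda_e\Big\},\qquad \nu=\max\{1,\lceil\tau^2\rceil\}. \tag{2.2}$$

Finally, let $\psi(k)=\|\mathbf 1_k\|/\sqrt k$, where $\mathbf 1_k$ has $k$ ones and $n-k$ zeros, and let $\bar\psi(k)=\max_{j\le k}\psi(j)$.

**Theorem 2.1.** *For every 2-concave norm, all $n,m\ge2$ and every $Q\in\mathcal P_n$,*
$$\varepsilon_m^*(Q)\asymp\frac{B+\psi(\nu)}m,\qquad B=\max\Big\{\|z\|:\ 0\le z_i\le\rho_i,\ \sum_{i:\rho_i>0}\frac{z_i^4}{\rho_i^2}\le1\Big\}.$$
*The upper bound is attained by combining one statistic $T(w)$ with one edge count.*

**Corollary 2.2.** *Let $1\le p\le2$, $r=2p/(4-p)$ and $K=\min\{k\ge0:\sum_{i>k}\rho_i^2\le1\}$. In the Schatten $p$-norm,*
$$m\,\varepsilon_m^*(Q)\asymp\Big(\sum_{i\le K}\rho_i^{\,r}\Big)^{1/(2r)}+\nu^{1/p-1/2},$$
*and an efficient test is $C$-optimal.*

The proofs are in Appendix B. The exponent $r$, the division into bulk and tail, and the use of a count and a sparse prior for the tail come from the vector problem [6]. The new step is the reduction of a matrix norm to the sequence $\rho$ and the number $\nu$. For the nuclear norm, the bulk term involves the $2/3$-quasinorm of [16], applied to the peeling sequence.

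*Remark 2.1.* Let $Q$ be one half of the adjacency matrix of a graph, and let $p\le2$. The radius has order $n^{1/p}/\sqrt m$ for the complete graph, which recovers the rate of [8] at $p=2$. It has order $n^{1/p-1/4}/\sqrt m$ for a perfect matching, and $n^{1/4}/\sqrt m$ for a star with $n/2$ edges. The last two references have the same multiset of entries, so no function of that multiset describes the rate when $p<2$.

## 3. Efficient Tests and Computational Barriers

Our hardness results use the log-density form of the planted dense subgraph conjecture, which originates in [2]. Dhawan, Mao and Wein [9] proved the corresponding lower bound for polynomials of degree $N^{o(1)}$.

**Conjecture PDS.** *Fix $0<a<b<1$ and $0<\gamma<1/2$ with $a>b\gamma$. The null distribution is $G(N,N^{-b})$. In the planted distribution, each vertex joins a set $S$ independently with probability $N^{\gamma-1}$, and pairs inside $S$ have edge probability $N^{-a}$ instead. For every randomized polynomial-time algorithm with $O(\log N)$ bits of advice, the difference between its acceptance probabilities under the two distributions tends to zero.*

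The advice is used only to pass three integer parameters to the reduction.

**Theorem 3.1.** *In the operator norm, the following hold.*

*(a) An efficient test is $Cn^{1/8}\ell^5$-optimal for all $n,m\ge2$.*

*(b) Assume Conjecture PDS, and let $2\le m_n\le n^{O(1)}$ and $\delta>0$. No efficient test is $n^{1/8-\delta}$-optimal at $(n,m_n)$ for all large $n$.*

For a general norm, define
$$\omega=\max_{k\le n}\frac{\bar\psi(k)}{\max_{\sqrt k\le j\le k}\psi(j)},\qquad \mathcal M=\bar\psi(\nu)+\max_{k:\ \sqrt k\rho_k\ge1}\bar\psi(k)\,(\sqrt k\,\rho_k)^{1/2},$$
where an empty maximum is zero. The square root in $\omega$ appears because an undetectable perturbation on $k$ rows can be concentrated on as few as $\sqrt k$ random rows without losing Frobenius norm.

**Theorem 3.2.** *(a) There is an efficient test $\phi$, not depending on the norm, such that for every unitarily invariant norm, all $n,m\ge2$ and every $Q$,*
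$$\mathcal M/\omega\ \lesssim\ m\,\varepsilon_m^*(Q)\ \le\ m\,\varepsilon_m(\phi,Q)\ \lesssim\ \ell^3\mathcal M .$$

*(b) Assume Conjecture PDS, and let $2\le m_n\le n^{O(1)}$ and $\delta>0$. Suppose that a sequence of unitarily invariant norms has $\omega_n\ge n^\delta$ for infinitely many $n$. Then no efficient test is $n^{\delta/13}$-optimal at $(n,m_n)$ for all large $n$.*

Parts (a) of both theorems are proved in Appendix C, and parts (b) in Appendix D.

*Remark 3.1.* The table lists the consequences for the standard norms. The negative entries assume Conjecture PDS and polynomially bounded $m$.

| Norm | Order of $\omega$ | Efficient $n^{o(1)}$-optimal test |
|---|---|---|
| Schatten, $1\le p\le2$ | $1$ | yes |
| Schatten, fixed $2<p\le\infty$ | $n^{1/4-1/(2p)}$ | no |
| Ky Fan, $k\ge\sqrt n$ | $1$ | yes |
| Ky Fan, $k\le n^{1/2-\delta}$ | $(\sqrt n/k)^{1/2}$ | no |

## 4. Conclusion and Future Work

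We have determined the local radius for all 2-concave norms, and up to logarithmic factors whenever $\omega$ is bounded. Conditionally on Conjecture PDS, we have also identified the norms in which efficient tests can come within $n^{o(1)}$ of this radius. We have not found a formula for the local radius in the operator norm at a general reference. It would also be valuable to derive the barriers from the planted clique conjecture.

## References

[1] D. Achlioptas and F. McSherry, Fast computation of low-rank matrix approximations, *Journal of the ACM*, 2007.

[2] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, *STOC*, 2010.

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] S. Chatterjee, D. Saha, S. Dan, and B. B. Bhattacharya, Two-sample tests for inhomogeneous random graphs in $L_r$ norm: optimality and asymptotics, *AISTATS*, 2023.

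[5] S. Chen, J. Li, and R. O'Donnell, Toward instance-optimal state certification with incoherent measurements, arXiv:2102.13098.

[6] J. Chhor and A. Carpentier, Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials, arXiv:2012.13766.

[7] S. Dan, Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms, arXiv:2609.33968.

[8] S. Dan and B. B. Bhattacharya, Goodness-of-fit tests for inhomogeneous random graphs, *ICML*, 2020.

[9] A. Dhawan, C. Mao, and A. S. Wein, Detection of dense subhypergraphs by low-degree polynomials, arXiv:2304.08135.

[10] D. Ghoshdastidar, M. Gutzeit, A. Carpentier, and U. von Luxburg, Two-sample hypothesis testing for inhomogeneous random graphs, *Annals of Statistics*, 2020.

[11] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

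[12] N. Littlestone and M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[13] R. O'Donnell and C. Wadhwa, Instance-optimal quantum state certification with entangled measurements, arXiv:2507.06010.

[14] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electronic Communications in Probability*, 2013.

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 2012.

[16] G. Valiant and P. Valiant, An automatic inequality prover and instance optimal identity testing, *SIAM Journal on Computing*, 2017.

## Appendix A. Tools

For a set $E$ of pairs, $\Theta_E$ and $\lambda_E$ denote the symmetric matrices obtained by zeroing the entries outside $E$. The pair $\{i,j\}$ is *owned* by $\min\{i,j\}$. Weights and thresholds are needed only up to constant factors, so we ignore rounding in algorithms.

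Let $\|M\|_{(r)}=(\sum_{i\le r}s_i(M)^2)^{1/2}$. This is the maximum of $\langle M,W\rangle$ over matrices $W$ of rank at most $r$ with $\|W\|_F\le1$. Since $\|\mathbf 1_k\|$ is nondecreasing and $\|\mathbf 1_k\|/k$ is nonincreasing,
$$\sqrt{j/k}\le\psi(k)/\psi(j)\le\sqrt{k/j}\qquad(j\le k). \tag{A.1}$$
Averaging the top $j$ singular values, and splitting the singular values into dyadic blocks, give respectively
$$\frac{\psi(j)}{\sqrt j}\sum_{i\le j}s_i(M)\ \le\ \|M\|\ \le\sum_{r\in\{1,2,4,\dots\},\ r\le\operatorname{rank}M}\psi(r)\|M\|_{(r)}. \tag{A.2}$$
The other standard facts about singular values that we use are in [3].

### A.1. Upper Bounds

A test *certifies* a list of inequalities on $\Theta$ if its Type I error is at most $1/10$ and it rejects with probability at least $9/10$ whenever one of them fails. If the inequalities certified by two tests imply $\|\Theta\|\le x$, then rejecting when either test rejects gives radius at most $x/m$.

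**Lemma A.1.** *(a) If $0\le w_e\le1$ and $\sum w_e^2\lambda_e^2\le1$, thresholding $T(w)$ certifies $\sum w_e\theta_e^2\le C$.*

*(b) Let $\mathcal F$ be a family of at most $(2n)^{10}$ sets of pairs, and let $\sigma_E^2=\sum_{e\in E}\lambda_e^2$. Scanning the statistics $T(\mathbf 1_E)$ certifies*
$$\|\Theta_E\|_F^2\le C\ell^2(1+\sigma_E)\qquad\text{for all }E\in\mathcal F. \tag{A.3}$$

*Proof.* The variables $L_e,R_e$ are independent, with mean $\theta_e$ and variance $v_e\le3(\lambda_e+|\theta_e|)$. For weights in $[0,1]$, put $\mu=\mathbb ET(w)=\sum w_e\theta_e^2$ and $\sigma^2=\sum w_e^2\lambda_e^2$. Then
$$\operatorname{Var}T(w)=\sum_e w_e^2(v_e^2+2v_e\theta_e^2)\le18(\sigma^2+\mu+\sigma\mu+\mu^{3/2}).$$
By Chebyshev's inequality, $T(w)\ge\mu/2$ with probability at least $9/10$ once $\mu\ge C(1+\sigma)$. Under the null the variance is at most $18\sigma^2$. This proves (a), and the power statement in (b).

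It remains to control the scan under the null. By Bernstein's inequality, with probability at least $0.99$ we have $|R_e|\le C(\sqrt{\lambda_e\ell}+\ell)$ for all $e$. Truncate each $R_e$ at this level. For $e\in E$, the variables $\lambda_eR_e^2$ are then independent, bounded by $C\ell^2(1+\sigma_E)^2$, and have total mean at most $3\sigma_E^2$. Hence their sum is at most $C\ell^3(1+\sigma_E)^2$, except with probability $(2n)^{-20}$.

Given such $R$, Bernstein's inequality yields $T(\mathbf 1_E)\le C\ell^2(1+\sigma_E)$, except with probability $(2n)^{-20}$. A union bound over $\mathcal F$ finishes the proof. ∎

**Lemma A.2.** *(a) There are numbers $0\le x_e\le\sqrt\nu\,\lambda_e$ with $\sum_{e\ni i}x_e\le1$ for all $i$, and $\tau^2/8\le\sum_ex_e\le2\nu$.*

*(b) One can efficiently find $J$ with $|J|\le16\nu$ such that an edge count certifies $\sum_{e\cap J=\emptyset}|\theta_e|\le C\sqrt\nu$.*

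*(c) Suppose that this inequality holds and $\|\Theta_E\|_F\le x$, where $x\ge1$. Then $\|\Theta_E\|\lesssim x\ell\,\bar\psi(\nu)$. If the norm is 2-concave, then $\|\Theta_E\|\lesssim x\psi(\nu)$.*

*Proof.* (a) For $k\in[n]$, go through the pairs and raise each $x_e$ from zero as far as the constraints $x_e\le\sqrt k\lambda_e$ and $\sum_{e\ni i}x_e\le1$ allow. Let $J_k$ be the set of saturated vertices and $X=\sum x_e$. Pairs avoiding $J_k$ are at capacity, so $|J_k|\le2X$ and $\sum_{e\cap J_k=\emptyset}\lambda_e\le X/\sqrt k$.

Take $k=\nu$. An optimal set in (2.2) shows that $X\le\tau^2+\sqrt\nu\,\tau\le2\nu$. The objective in (2.2) at $J_\nu$ is therefore at most $2\sqrt{2X}\le4\sqrt\nu$. It is also at least $\tau$, which proves (a).

(b) Let $J$ be the best of $J_1,\dots,J_n$, with objective $\tilde\tau\le4\sqrt\nu$. Over all $m$ graphs, count how often a pair avoiding $J$ takes its less likely value under $Q$. The null mean is at most $\tilde\tau$. In general the mean is at least $\sum_{e\cap J=\emptyset}|\theta_e|-\tilde\tau$, and the variance is at most the mean. Reject when the count exceeds $10(1+\tilde\tau)$, and apply the inequalities of Markov and Chebyshev.

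(c) The part of $\Theta_E$ on pairs meeting $J$ has rank at most $2|J|$. Hence $\sum_i s_i(\Theta_E)\lesssim x\sqrt\nu$. The singular values after the first $\nu$ are at most $x/\sqrt\nu$. Their vector therefore lies in $(Cx/\sqrt\nu)\operatorname{conv}\{\mathbf 1_S:|S|\le\nu\}$, and has norm at most $Cx\psi(\nu)$.

The first $\nu$ singular values contribute at most $Cx\ell\bar\psi(\nu)$, by (A.2). For a 2-concave norm, averaging their squares improves this to $x\psi(\nu)$. ∎

### A.2. Lower Bounds

We use the classical mixture method [11]. Let $\Theta'$ be an independent copy of a random matrix $\Theta$, and put
$$\langle\Theta,\Theta'\rangle_Q=\sum_{e:\lambda_e>0}\frac{\theta_e\theta'_e}{mq_e(1-q_e)}.$$

**Lemma A.3.** *Always $m\varepsilon_m^*(Q)\gtrsim1$. Moreover, suppose that $Q+\Theta/m\in\mathcal P_n$ almost surely, that $\mathbb P(\|\Theta\|\ge x)\ge c_0$ for an absolute constant $c_0$, and that one of the following holds.*

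*(i) $\theta_e=0$ when $\lambda_e=0$, and $\mathbb E\exp(s\langle\Theta,\Theta'\rangle_Q)\le e^{Cs^2}$ for $0\le s\le c$.*

*(ii) The $\theta_e$ are independent and centered, and $\sum\mathbb E\theta_e^2\le1$.*

*Then $m\varepsilon_m^*(Q)\gtrsim x$.*

*Proof.* Choose a constant $D$ such that a majority vote over $D$ batches reduces errors of $1/3$ to $c_0/5$. Draw $Dm$ graphs from the random matrix $Q+\eta\Theta/m$, where $0<\eta\le1$. If $\varepsilon_m^*(Q)<\eta x/m$, the vote shows that this mixture has total variation distance at least $3c_0/5$ from the null.

Under (i), the mixture satisfies $1+\chi^2\le\mathbb E\exp(D\eta^2\langle\Theta,\Theta'\rangle_Q)$. Under (ii), note that the second derivative of $p\mapsto\mathrm{Ber}(p)^{\otimes Dm}$ has $\ell_1$ norm at most $4(Dm)^2$. Taylor's formula and independence then bound the distance by $D^2\eta^2$. In either case a small constant $\eta$ gives a contradiction.

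For the first claim, change one pair by $\eta/m$. This moves the law of $Dm$ graphs by at most $D\eta$. ∎

Let $\varsigma_e=1$ if $q_e\le1/2$, and $\varsigma_e=-1$ otherwise. Then $Q+\Theta/m\in\mathcal P_n$ whenever $-\lambda_e\le\varsigma_e\theta_e\le m/2$ for all $e$.

Our main prior has parameters $\alpha_i,\beta_i\in[0,1]$ satisfying
$$\alpha_i\beta_i\le\sqrt{\rho_i},\qquad\sum_i\alpha_i^4\beta_i^2\le1. \tag{A.4}$$
For $i<j$, let $\pi_{ij}=\lambda_{ij}/(2\rho_i)$, with $0/0=0$. Take independent $\zeta_i\sim\mathrm{Ber}(\beta_i)$ and $\xi_{ij}\sim\mathrm{Ber}(\pi_{ij})$, and set
$$\theta_{ij}=\varsigma_{ij}\,\alpha_i\sqrt{\lambda_{ij}}\,(\zeta_i\xi_{ij}-\beta_i\pi_{ij}). \tag{A.5}$$

**Lemma A.4.** *The prior (A.5) has $Q+\Theta/m\in\mathcal P_n$ and satisfies condition (i) of Lemma A.3. Let $I$ be an interval of indices on which $t\le\rho_i<2t$, $\alpha_i=\alpha$ and $\beta_i=\beta$. If $k=\beta|I|\ge1$, then*
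$$\mathbb P\big(s_{\lceil ck\rceil}(\Theta)\ge c\,\alpha\sqrt t\,\big)\ge c .$$

*Proof.* Membership in $\mathcal P_n$ follows from (A.4), $\lambda_{ij}\le\rho_i$ and $\sqrt{\lambda_{ij}}\le m/2$.

Write $\langle\Theta,\Theta'\rangle_Q=\sum_iZ_i$, grouping pairs by owner. The $Z_i$ are independent and centered. Put $Y_i=2\alpha_i^2\zeta_i\zeta_i'U_i$, where $U_i=\sum_{j>i}\xi_{ij}\xi'_{ij}$. Expanding the products bounds $|Z_i|$ by the sum of $Y_i$ and three conditional expectations of $Y_i$. With $g(x)=e^x-1-x$, Jensen's inequality gives, for $0\le s\le1$,
$$\mathbb Ee^{sZ_i}\le1+\mathbb Eg(4sY_i)\le1+s^2\alpha_i^4\beta_i^2\,\mathbb Eg(8U_i).$$
Since $U_i$ is a sum of independent Bernoulli variables with mean at most $1/4$, the last expectation is bounded. Multiplying over $i$ proves (i).

For the last claim, assume $\alpha>0$ and measure entries in units of $\alpha\sqrt t$. Condition on $\zeta$, and let $A=\{i\in I:\zeta_i=1\}$ and $a=|A|$. With probability at least $c$ we have $a\ge k/2$, which we now assume.

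Let $\tilde\Theta$ be a conditionally independent copy of $\Theta$. Let $W$ be the part of $\Theta-\tilde\Theta$ on pairs owned by $I$. Its entries are independent and symmetrically distributed, with $w_{ij}^2\le2$. For $i<j$ they vanish unless $i\in A$, in which case
$$\frac{\lambda_{ij}^2}{2t\rho_i}\le\mathbb Ew_{ij}^2\le\frac{\lambda_{ij}^2}{t\rho_i}.$$
By (2.1), the variances in every row of $W$ sum to at most $4$. The variable $S=\sum_{i<j}w_{ij}^2$ has mean in $[a/2,2a]$ and variance at most $2\,\mathbb ES$. Also
$$\mathbb E\operatorname{tr}W^4\le2\sum_v\mathbb E\Big(\sum_jw_{vj}^2\Big)^2\le48a .$$
By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $S\ge a/4$ and $\operatorname{tr}W^4\le Ca$.

Let $M$ be the submatrix of $W$ with rows $A$ and columns $j\ge\min I$. Because $I$ is an interval, $M$ is also a submatrix of $\Theta-\tilde\Theta$. It has $a$ rows, so on the event above
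$$a/4\le\|M\|_F^2\le\sqrt{(r-1)Ca}+a\,s_r(M)^2 .$$
Thus $s_r(\Theta-\tilde\Theta)^2\ge1/8$ when $r-1\le a/(64C)$. The claim follows from $s_{2j-1}(\Theta-\tilde\Theta)\le s_j(\Theta)+s_j(\tilde\Theta)$. ∎

**Lemma A.5.** *For every norm, $m\varepsilon_m^*(Q)\gtrsim\bar\psi(\nu)$.*

*Proof.* By Lemma A.3 we may assume $\nu\ge2$, so that $\tau^2\ge\nu/2$. Fix $j\le\nu$, take $x_e$ from Lemma A.2(a), and let $\pi_e=jx_e/(4\nu)$. Then $j/64\le\sum\pi_e\le j/2$. With independent $\xi_e\sim\mathrm{Ber}(\pi_e)$, set $\theta_e=\varsigma_e(\xi_e-\pi_e)/\sqrt j$. This prior stays in $\mathcal P_n$, since $\pi_e/\sqrt j\le\lambda_e$, and it satisfies (ii).

Let $U$ count the pairs with $\xi_e=1$ that meet no other such pair. The $\pi_e$ at each vertex sum to at most $1/4$, so $\mathbb EU\ge j/128$. Also $\mathbb EU^2\le j^2$. Hence $U\ge j/256$ with probability at least $c$.

Passing to the $2\times2$ diagonal blocks on these disjoint pairs does not increase a unitarily invariant norm. It leaves $2U$ singular values of size at least $3/(4\sqrt j)$. So $\|\Theta\|\gtrsim\psi(j)$ on this event, and Lemma A.3 applies. ∎

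## Appendix B. Proofs for Section 2

### B.1. Upper Bound in Theorem 2.1

Work on the coordinates with $\rho_i>0$, and let
$$\mathcal Y=\Big\{y:0\le y_i\le\rho_i^2,\ \sum y_i^2/\rho_i^2\le1\Big\},$$
so that $B^2=\max_{\mathcal Y}\Phi$. Separate $\mathcal Y$ from the convex, upward closed set $\{\Phi>B^2\}$. Since $\Phi$ is homogeneous of degree one, this gives $g\ge0$ with
$$\max_{y\in\mathcal Y}\langle g,y\rangle=B^2,\qquad\Phi(y)\le\langle g,y\rangle\quad\text{for all }y\ge0\text{ on these coordinates}.$$
Set $w_i=\min\{1,g_i/B^2\}$ if $\rho_i>0$, and $w_i=1$ otherwise. Then $\sigma^2=\sum w_i^2\rho_i^2\le1$. Indeed, if $\sigma>1$, the vector $y_i=w_i\rho_i^2/\sigma$ lies in $\mathcal Y$ and has $\langle g,y\rangle\ge B^2\sigma>B^2$.

Give each pair the weight of its owner. Lemma A.1(a) certifies $\sum w_iy_i\le C$, where now $y_i=\sum_{j>i}\theta_{ij}^2$. Run the edge count of Lemma A.2 as well.

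Let $E$ consist of the pairs of weight one. Then $\|\Theta_E\|_F\le C$, so $\|\Theta_E\|\lesssim\psi(\nu)$ by Lemma A.2(c).

Write $\Theta-\Theta_E=M+M^\top$ with $M$ upper triangular. The diagonal of $MM^\top$ is a convex combination of permutations of its eigenvalues. As $\Phi$ is symmetric and concave,
$$\|M\|^2\le\Phi(\operatorname{diag}MM^\top)\le\sum_{i:w_i<1}g_iy_i\le CB^2 .$$
Hence $\|\Theta\|\lesssim B+\psi(\nu)$. ∎

### B.2. Lower Bound in Theorem 2.1

By Lemma A.5 it remains to show $m\varepsilon_m^*(Q)\gtrsim B$.

A *level* is a nonempty set $I=\{i:t_I\le\rho_i<2t_I\}$ with $t_I\in2^{\mathbb Z}$. Call $z=\sum_Iz_I\mathbf 1_I$ *admissible* if
$$0\le z_I\le t_I,\qquad\sum_I|I|z_I^4/t_I^2\le1 .$$
Take a maximizer for $B$, average its squared coordinates on each level, and halve the resulting vector. By 2-concavity this gives an admissible vector of norm at least $B/2$. So it suffices to prove $\|z\|\lesssim m\varepsilon_m^*(Q)$ for all admissible $z$.

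*Step 1.* Suppose that the levels in the support of $z$ have sizes in distinct intervals $[2^a,2^{a+1})$. Use (A.5) with $\beta_i=1$ and $\alpha_i=z_I/\sqrt{t_I}$ on $I$. Admissibility gives (A.4).

Let $\mathcal E_I$ be the event $s_{\lceil c|I|\rceil}(\Theta)\ge cz_I$ from Lemma A.4, and let $v=\sum_I\mathbf 1_{\mathcal E_I}z_I\mathbf 1_I$. Then $\|v\|\le\|z\|$, and $\mathbb E\|v\|\ge c\|z\|$ by Jensen's inequality. Hence $\|v\|\gtrsim\|z\|$ with probability bounded below.

Fix $x>0$, and let $I^*$ be the largest level on which $v\ge x$, if there is one. At most $4|I^*|$ coordinates of $v$ are at least $x$, while at least $c|I^*|$ singular values of $\Theta$ are at least $cx$. Splitting the decreasing rearrangement of $v$ into $\lceil4/c\rceil$ residue classes therefore gives $\|v\|\lesssim\|\Theta\|$. Lemma A.3 completes this case.

*Step 2.* For general $z$, list the levels with size in $[2^a,2^{a+1})$ as $I_{a,0},I_{a,1},\dots$, by decreasing $t_I$. Then $t_{I_{a,h}}\le2^{-h}t_{I_{a,0}}$.

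Let $z^{(h)}$ be the restriction of $z$ to $\bigcup_aI_{a,h}$. Let $\tilde z^{(h)}$ take the value $2^{h/2-1}z_{I_{a,h}}$ on $I_{a,0}$ whenever $I_{a,h}$ exists, and zero elsewhere. The sizes of $I_{a,0}$ and $I_{a,h}$ differ by a factor of at most two. So $\tilde z^{(h)}$ is admissible, and $\|z^{(h)}\|\le4\cdot2^{-h/2}\|\tilde z^{(h)}\|$. Step 1 applies to each $\tilde z^{(h)}$, and summing over $h$ finishes the proof. ∎

### B.3. Proof of Corollary 2.2

Here $\psi(\nu)=\nu^{1/p-1/2}$. Let $S=\sum_{i\le K}\rho_i^r$. Hölder's inequality gives $B\le S^{1/(2r)}+\|(\rho_i)_{i>K}\|_p$.

We claim that $\sum_{i>K}\rho_i\lesssim\tau$. Take $J$ optimal in (2.2), and split the indices $i>K$ into three groups.

- The indices in $J$ contribute at most $\sqrt{|J|}$.
- The indices outside $J$ that receive at least half of $\rho_i^2$ from pairs avoiding $J$ contribute at most $\sqrt2\,\tau$.
- By (2.1), each level contains at most $8|J|$ of the remaining indices. They contribute at most $\sum_{t\in2^{\mathbb Z}}\min\{16|J|t,1/t\}\lesssim\sqrt{|J|}$.

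This proves the claim. Interpolating between $\ell_1$ and $\ell_2$ gives $\|(\rho_i)_{i>K}\|_p\lesssim\psi(\nu)$.

Conversely, let $K\ge1$. If $S\rho_K^{2-r}\ge1$, the vector $z_i=S^{-1/4}\rho_i^{(2+r)/4}\mathbf 1\{i\le K\}$ is feasible for $B$ and has norm $S^{1/(2r)}$. Otherwise $\rho_K<1$, and $z_i=\frac12\rho_i\mathbf 1\{i\ge K\}$ is feasible. Since $\sum_{i\ge K}\rho_i^2>1$, its norm is at least $\frac12\rho_K^{1-2/p}\ge\frac12S^{1/(2r)}$. The formula follows.

For efficiency, the maximizer of $\Phi$ on $\mathcal Y$ is $y_i=\min\{\rho_i^2,t\rho_i^{1+r/2}\}$, with $t$ as large as feasibility allows. In Section B.1 one may take $g=\nabla\Phi(y)$. ∎

## Appendix C. The Efficient Tests

### C.1. Proof of Theorem 3.1(a)

**Lemma C.1.** *Let $E^*$ be a set of pairs and $\Lambda=1+\|\lambda_{E^*}\|_{\rm op}$. One can efficiently construct a family of $O(n\ell^2)$ sets for which (A.3) implies $\|\Theta_{E^*}\|_{\rm op}\lesssim\ell^5\sqrt\Lambda$.*

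*Proof.* The first set is $E_0=\{e\in E^*:\lambda_e\le\Lambda/n\}$, for which $\sigma_{E_0}\le\Lambda$. Split the rest of $E^*$ into $O(\ell)$ graphs $H$, on each of which $t\le\lambda_e<2t$ for some $t$. The adjacency matrix of $H$ satisfies $\|A_H\|_{\rm op}\le D:=\Lambda/t$.

Let $u=(I-A_H/(2D))^{-1}\mathbf 1$. Then $1\le u_i\le2\sqrt n$ and $A_Hu\le2Du$. Put $V_a=\{i:2^a\le u_i<2^{a+1}\}$. A vertex of $V_a$ has at most $4D2^{a-b}$ neighbors in $V_b$.

For $v\in V_a$, let $E(H,b,v)$ consist of the edges $jk$ of $H$ such that $j\in V_b$ is a neighbor of $v$ and $k\in V_a$. This set has at most $16D^2$ edges, so $\sigma_{E(H,b,v)}\le8\Lambda$. Add all these sets to the family.

By (A.3), $\|\Theta_E\|_F\le x:=C\ell\sqrt\Lambda$ for every set in the family. The sets cover $E^*$, so all entries on $E^*$ have modulus at most $x$. The pairs in $E_0$, and the entries of modulus below $x/n$, each contribute at most $x$ to the operator norm.

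Split the remainder into $O(\ell^4)$ rectangular pieces according to $H$, the row class $V_a$, the column class $V_b$, and a dyadic range $s\le|\theta_e|<2s$. If $F$ is the zero-one pattern of a piece, its squared operator norm is at most
$$4s^2\|FF^\top\|_{\rm op}\le4s^2\max_v\sum_{j,k}F_{vj}F_{kj}\le4\max_v\|\Theta_{E(H,b,v)}\|_F^2\le4x^2 .$$
Summing over the pieces proves the lemma. ∎

Take $E^*$ to be all pairs. The scan has radius at most $C\ell^5\sqrt\Lambda/m$. It remains to show that $(m\varepsilon_m^*(Q))^2\gtrsim n^{-1/4}\Lambda$.

Put $\bar\rho=\max\{1,\rho_1\}$. Then $m\varepsilon_m^*(Q)\gtrsim\sqrt{\bar\rho}$. If $\rho_1\le1$ this is the first claim of Lemma A.3. Otherwise apply Lemma A.4 with $I=\{1\}$, $\alpha_1=\beta_1=1$ and all other $\alpha_i=0$.

Next let $f=\sqrt n\,\bar\rho$, so that $f\ge\max\{1,\|\lambda\|_F\}$. Set $\theta_{ij}=\epsilon_i\epsilon_j\lambda_{ij}/\sqrt f$, with independent uniform signs $\epsilon_i$. Then $|\theta_e|\le\lambda_e$, and $\langle\Theta,\Theta'\rangle_Q$ has the law of $\sum_{i<j}c_{ij}\epsilon_i\epsilon_j$ with $\sum c_{ij}^2\le4$. By the Hanson–Wright bound [14], such a sum has moment generating function at most $e^{Cs^2}$ for $|s|\le c$.

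Lemma A.3 now gives $m\varepsilon_m^*(Q)\gtrsim\|\lambda\|_{\rm op}/\sqrt f$. The product of the two lower bounds is $n^{-1/4}\|\lambda\|_{\rm op}$. Together with $m\varepsilon_m^*(Q)\gtrsim1$, this completes the proof. ∎

### C.2. Proof of Theorem 3.2(a)

*Upper bound.* For $k=1,2,4,\dots$, let $E_k$ consist of the pairs owned by $[k,2k)$. Then $\sigma_{E_k}\le\sqrt k\rho_k$. The test $\phi$ scans these sets and runs the edge count.

Each $\Theta_{E_k}$ is a sum of two triangular matrices of rank at most $k$. If $\sqrt k\rho_k\ge1$, then (A.2) and (A.3) give $\|\Theta_{E_k}\|\lesssim\ell^2\bar\psi(k)(\sqrt k\rho_k)^{1/2}$. The other blocks have total Frobenius norm at most $C\ell^{3/2}$, so Lemma A.2(c) bounds their sum by $C\ell^{5/2}\bar\psi(\nu)$. Thus $\|\Theta\|\lesssim\ell^3\mathcal M$.

*Lower bound.* Lemma A.5 handles the term $\bar\psi(\nu)$. Fix $k$ with $\sqrt k\rho_k\ge1$, and let $t_0$ be the value of $t_I$ for the level containing $k$. The first $k$ indices lie in levels with $t_I=2^ht_0$, $h\ge0$. So one of these levels has size $k'\ge k/(2(h+1)^2)$. For this level, (A.1) gives
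$$\sqrt{k'}\,t_I\ge\tfrac13,\qquad\bar\psi(k')(\sqrt{k'}\,t_I)^{1/2}\gtrsim\frac{2^{h/2}}{(h+1)^{3/2}}\,\bar\psi(k)(\sqrt k\rho_k)^{1/2}.$$
The fraction is bounded below.

Choose $j\in[\sqrt{k'},k']$ with $\psi(j)\ge\bar\psi(k')/\omega$. Use (A.5) with $\beta=j/k'$ and $\alpha^2=\sqrt{k'}/(3j)$ on $I$, and $\alpha_i=0$ elsewhere. Condition (A.4) holds because $k'\alpha^4\beta^2=1/9$ and $\alpha^2\beta^2\le1/(3\sqrt{k'})\le t_I$. Lemmas A.3 and A.4 give
$$m\varepsilon_m^*(Q)\gtrsim\sqrt j\,\psi(j)\,\alpha\sqrt{t_I}\gtrsim\omega^{-1}\bar\psi(k)(\sqrt k\rho_k)^{1/2}.\qquad∎$$

## Appendix D. The Computational Barriers

Here "w.h.p." means with probability tending to one as $N\to\infty$, and $N\le n\le N^{O(1)}$.

### D.1. The Reduction

Let $G$ be an instance of the planted problem, and put $\pi=N^{-b}$. Write $G=G^0\cup F$, where $G^0\sim G(N,\pi)$ and $F$ is independent of $G^0$. In the null case $F$ is empty. In the planted case $F$ is a random graph on $S$ with edge probability $(N^{-a}-\pi)/(1-\pi)$.

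We build both the reference and the sample from $G$. Let $c_m=(1-1/m)^m\ge1/4$. Construct a graph $H$, and a word in $\{0,1\}^m$ for each pair, independently across pairs of $[N]$:

1. If $e\in G$, put $e$ in $H$ and give it the zero word.
2. If $e\notin G$, then with probability $\pi(c_m^{-1}-1)/(1-\pi)$ put $e$ in $H$ and give it a $\mathrm{Ber}(1/m)^{\otimes m}$ word conditioned to be nonzero.

All pairs of $[n]$ outside $H$ get the zero word and $q_e=0$.

Let $j$ be a power of two. Divide $[N]$ into $j$ nearly equal groups. Let $\chi_{uv}\in\{\pm1\}$ be the entry of the symmetric $j\times j$ Sylvester–Hadamard matrix indexed by the groups of $u$ and $v$. For $e\in H$, set $q_e=1/m$ if $\chi_e=1$. If $\chi_e=-1$, set $q_e=1-1/m$ and complement the word. The words define $G_1,\dots,G_m$.

Couple this procedure with the same procedure run on $G^0$. Then $H=H_0\cup F$, where $H_0\sim G(N,\pi/c_m)$ is independent of $F$. Given $(H_0,F)$, the words on $H_0\setminus F$ are independent $\mathrm{Ber}(1/m)^{\otimes m}$ before complementation, and those on $F$ are zero. So, given $(H_0,F)$, the sample is exactly i.i.d. $\mathrm{IER}(P)$, with
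$$\lambda_e=\mathbf 1\{e\in H\},\qquad\theta_e=-\chi_e\mathbf 1\{e\in F\}.$$
In the null case $P=Q$.

Suppose that $\gamma>a$ and that $N^\gamma/j$ grows polynomially. In the planted case, w.h.p. $|F|\asymp N^{2\gamma-a}$ and each group contains $O(N^\gamma/j)$ vertices of $S$. The restriction of $\chi$ to $S\times S$ then has rank at most $j$ and operator norm $O(N^\gamma/\sqrt j)$. Its inner product with $-\Theta$ is $2|F|$. Hence $\sum_{i\le j}s_i(\Theta)\gtrsim\sqrt j\,N^{\gamma-a}$, and (A.2) gives
$$\|\Theta\|\gtrsim\psi(j)N^{\gamma-a}. \tag{D.1}$$

Now suppose that w.h.p. this bound exceeds $\kappa\,m\varepsilon_m^*(Q)$. An efficient $\kappa$-optimal test would reject with probability at most $1/3$ in the null case, and at least $2/3-o(1)$ in the planted case. With advice $(n,m,j)$, this contradicts Conjecture PDS.

It remains to bound $\varepsilon_m^*(Q)$ from above. This is an information-theoretic quantity, so the tests used for it may depend on $(H_0,F)$. W.h.p. all degrees in $H_0$ are at most $8N\pi$. Scanning $H_0$ and its vertex stars then certifies
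$$\|\Theta_{H_0}\|_F\lesssim\ell N^{1/2}\pi^{1/4},\qquad\text{every row of }\Theta_{H_0}\text{ has Euclidean norm}\lesssim\ell(N\pi)^{1/4}. \tag{D.2}$$

### D.2. Proof of Theorem 3.1(b)

Take $n=N$, $j=1$, $b=1/2$, $a=1/4$ and $1/4<\gamma<1/2$.

By Chernoff's bound and a union bound, w.h.p. the number of ordered edges of $H_0$ in $U\times V$ is at most $C(\pi|U||V|+\ell\max\{|U|,|V|\})$, for all $U,V\subseteq[N]$. By (D.2), the corresponding block of $\Theta_{H_0}$ has Frobenius norm at most
$$C\ell\min\big\{N^{3/8},\ N^{1/8}\sqrt{\min\{|U|,|V|\}}\big\}.$$
The Cauchy–Schwarz inequality bounds the sum of the moduli of its entries by $C\ell^{3/2}N^{1/8}\sqrt{|U||V|}$.

We pass to the operator norm by the usual level-set argument. The moduli of the coordinates of a unit vector are dominated by a sum of $O(\ell)$ vectors of the form $2\cdot\mathbf 1_U/\sqrt{|U|}$. Hence $\|\Theta_{H_0}\|_{\rm op}\lesssim\ell^4N^{1/8}$.

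Add to the scan the family of Lemma C.1, with $E^*$ the complement of $H_0$. W.h.p. $F$ has maximum degree $O(N^{1/4})$, so $\|\Theta-\Theta_{H_0}\|_{\rm op}\lesssim\ell^5N^{1/8}$.

Thus $m\varepsilon_m^*(Q)\le N^{1/8+o(1)}$ w.h.p. The bound (D.1) exceeds this by a factor $N^{\gamma-3/8-o(1)}$. Choosing $\gamma>1/2-\delta$ completes the proof. ∎

### D.3. Low-Rank Mass on a Random Graph

The next lemma holds for all matrices supported on $H_0$, including those chosen after seeing $H_0$. Its proof combines random sparsification [1] with the idea of sample compression [12].

**Lemma D.1.** *W.h.p. the following holds for every $r\le N$ and every symmetric matrix $Y$ supported on $H_0$ whose rows have Euclidean norm at most $R$:*
$$\|Y\|_{(r)}\lesssim\ell\sqrt\pi\,\|Y\|_F+\ell^3\pi^{-2}\sqrt r\,R .$$

*Proof.* A *pattern* is a symmetric $N\times N$ matrix with zero diagonal and entries in $\{0,\pm1\}$. For each pattern $X'$ and each $r$, fix a symmetric matrix $M(X',r)$ of rank at most $r$ and Frobenius norm at most one, with $\langle X',M(X',r)\rangle=\|X'\|_{(r)}$. These choices do not depend on $H_0$.

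Put $\eta=\pi^2/\ell$. For an integer $1\le f\le N^2$, there are at most $Ne^{4\pi^2f}$ choices of $(X',r)$ in which $X'$ has at most $2\eta f$ edges. For each of them, with $M=M(X',r)$, consider
$$Z=\sum_{e\in H_0}M_e^2\,\mathbf 1\{M_e^2\le1/(\pi f)\}.$$
This is a sum of independent variables bounded by $1/(\pi f)$, with mean at most $4\pi$. Hence $\mathbb P(Z>8\pi+u/(\pi f))\le e^{-u}$. By a union bound, w.h.p. $Z\lesssim\pi+\ell/(\pi f)$ for all $f$ and all these choices. We work on this event.

Let $X$ be a pattern with $f\ge1$ edges, all in $H_0$, and maximum degree $D$. Keep each edge independently with probability $\eta$. The matrix Bernstein inequality [15] states that a sum of independent centered symmetric matrices, of norm at most $K$ and total variance of norm at most $v$, has norm $O(\sqrt{v\ell}+K\ell)$ with probability at least $3/4$. Here $K=1/\eta$ and $v=D/\eta$. Together with Markov's inequality, this gives a pattern $X'$ with at most $2\eta f$ edges such that
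$$\|X-X'/\eta\|_{\rm op}\lesssim\sqrt D\,\ell/\eta .$$

Let $M=M(X',r)$. Treating its small and large entries separately gives
$$\langle X,M\rangle\le2\sqrt{fZ}+\sqrt{\pi f}\lesssim\sqrt{\pi f}+\sqrt{\ell/\pi}.$$
Therefore
$$\|X\|_{(r)}\le\langle X,M\rangle+2\sqrt r\,\|X-X'/\eta\|_{\rm op}\lesssim\sqrt{\pi f}+\ell^2\pi^{-2}\sqrt{rD}. \tag{D.3}$$

For general $Y$, the entries of modulus below $R/N$ contribute at most $\sqrt rR$. Split the others into $O(\ell)$ classes $s\le|Y_e|<2s$. Each class is a convex combination of matrices $2sX$, where $X$ is a pattern with the same support. These patterns satisfy $s^2f\le\|Y\|_F^2$ and $s^2D\le R^2$. Summing (D.3) over the classes proves the lemma. ∎

### D.4. Proof of Theorem 3.2(b)

Consider those $n$ with $\omega_n\ge n^\delta$. Let $k=N$ attain the maximum defining $\omega_n$, and write $\psi^*=\bar\psi(N)=\psi(j_0)$ with $j_0\le N$. By (A.1),
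$$\psi(r)\le n^{-\delta}\psi^*\max\{1,(2\sqrt N/r)^{1/2}\}\qquad(r\le N). \tag{D.4}$$
Taking $r=j_0$ gives $j_0\le2n^{-2\delta}\sqrt N$, and in particular $N\ge n^{4\delta}/4$.

Pass to a subsequence on which $\log n/\log N\to L\in[1,1/(4\delta)]$. Set $b=0.33\,\delta L<1/12$ and $a=b/2$. Then $n^{-\delta}\le\pi^3$ eventually. Let $j$ be the largest power of two not exceeding $j_0$, so that $\psi(j)\gtrsim\psi^*$. For $\gamma<1/2$ close to $1/2$, the conditions of Conjecture PDS and of (D.1) hold. In the planted case, w.h.p.
$$\|\Theta\|\gtrsim\psi^*N^\gamma\pi^{1/2}. \tag{D.5}$$

To bound the radius, let $\Theta$ now be any perturbation satisfying (D.2). We bound each term of (A.2).

- If $r\le\sqrt N\pi^5$, Lemma D.1 gives $\|\Theta_{H_0}\|_{(r)}\le N^{1/2+o(1)}\pi^{3/4}$, and $\psi(r)\le\psi^*$.
- If $\sqrt N\pi^5<r\le N$, then (D.4) gives $\psi(r)\le2\psi^*\sqrt\pi$, and (D.2) gives $\|\Theta_{H_0}\|_{(r)}\le N^{1/2+o(1)}\pi^{1/4}$.

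Hence $\|\Theta_{H_0}\|\le\psi^*N^{1/2+o(1)}\pi^{3/4}$.

Add $F\setminus H_0$ to the scan. W.h.p. $|F|\le N$, so this part of $\Theta$ has norm at most $\psi^*N^{1/4+o(1)}$, which is smaller because $b<1/12$.

Finally, reject if any pair outside $H$ appears in the sample. This has no Type I error and certifies $\sum_{e\notin H}|\theta_e|\le3$. So the remaining part of $\Theta$ has norm at most $6$.

Altogether $m\varepsilon_m^*(Q)\le\psi^*N^{1/2+o(1)}\pi^{3/4}$ w.h.p. The bound (D.5) exceeds this by a factor
$$N^{\gamma-1/2-o(1)}\pi^{-1/4}=N^{\gamma-1/2}\,n^{0.0825\,\delta-o(1)}.$$
For $\gamma$ close enough to $1/2$, this is eventually larger than $n^{\delta/13}$. Section D.1 completes the proof. ∎
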